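\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\mathsf g}
\newcommand{\sm}{\mathsf m}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Level Repulsion in the Non-Homogeneous Hierarchical Anderson Model above Spectral Dimension Four}
\author{Claude}
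\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article shows that the hierarchical Anderson model has a regime with level repulsion. We take the hierarchical Laplacian with geometrically decaying hopping and spectral dimension $d>4$, and the potential $(1+x)^{-\gamma}\omega_x$, where the $\omega_x$ are i.i.d.\ with a bounded density and Cauchy-type tails. For $2/d<\gamma<1/2$ there is a special energy, depending on the volume, at which the rescaled eigenvalue counting measure converges to the \v Seba process. The eigenvectors there have non-vanishing mass in every macroscopic ball. At a suitable small distance from this energy the limit is Poisson. For $1/2<\gamma<1$ an isolated extended eigenvector appears instead. We also treat Gaussian disorder whose variance is inversely proportional to the logarithm of the volume, with the constant in an interval determined by a Sobolev inequality. In that case the subsequential limits at the special energy are weighted \v Seba processes, and they all have level repulsion.
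\end{abstract}

\section{Introduction}

An Anderson Hamiltonian is a random operator
\begin{equation}
H=H_0+V,
\end{equation}
in which $H_0$ is deterministic and $V$ is diagonal with independent entries. Its phases can be told apart by the local law of the eigenvalues. Localization leads to a Poisson process, as Minami \cite{Minami} proved on $\mathbb Z^d$, whereas overlapping eigenvectors are expected to make the levels repel. The hierarchical Anderson model of Bovier \cite{Bovier} has
\begin{equation}
H_0=\sum_{r\ge1}p_rE_r,
\end{equation}
where the $E_r$ are averaging operators. The decay of $p_r$ sets a spectral dimension $d$, and the basic question about the model is whether anything other than localization occurs when $d$ is large.

Bovier conjectured that for $d>4$ and weak disorder, delocalized states survive at a special energy. Metz, Leuzzi, Parisi and Sacksteder \cite{MLPS,MLP} reported numerical evidence of such an energy for weak Gaussian disorder. The rigorous results have pointed the other way. Molchanov \cite{Mol} and Kritchevski \cite{Krit1} proved pure point spectrum under restrictions on the disorder or on $d$, and Kritchevski \cite{Krit2} obtained Poisson statistics for $d<1$. For bounded densities with at least Cauchy decay, von Soosten and Warzel \cite{SW} proved pure point spectrum for every $d$. They also proved Poisson statistics for $d<2$, for Gaussian disorder with $d<4$, and for disorder with a Cauchy component in every dimension. Other statistics have been found after changing the model: numerically for non-summable hopping \cite{MG}, and rigorously for random hopping \cite{SW2}.

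Littin \cite{Littin} allowed the law of $V_x$ to depend on $x$ and examined how $d$ competes with the size of the disorder. For densities of height $(1+x)^\gamma$ he obtained Poisson statistics when $d<1/(1+\gamma/2)$, under a regularity condition.

Here we show that in high dimension this competition produces level repulsion. Let $V_x=(1+x)^{-\gamma}\omega_x$, where the $\omega_x$ are i.i.d.\ with Cauchy-type tails, and consider a ball with $N$ sites. Rare large values of $V$ bind states near the upper edge of $H_0$, with spacing $N^{\gamma-1}$. The constant eigenvector of $H_0$ decays into these states at rate $N^{-\gamma}$, and it is separated from the other eigenvectors of $H_0$ by a gap $N^{-2/d}$. It should therefore be the only channel through which many bound states mix when
\begin{equation}\label{window}
N^{\gamma-1}\ll N^{-\gamma}\ll N^{-2/d},\qquad\text{that is,}\qquad \frac2d<\gamma<\frac12 .
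\end{equation}
This interval is non-empty exactly when $d>4$. We prove three results.
\begin{itemize}
\item Throughout \eqref{window}, the eigenvalues near a special energy converge to the \v Seba process, and the eigenvectors have non-vanishing mass in every macroscopic ball. At distance $N^{-\beta}$ from that energy, $2/d<\beta<\gamma$, the limit is Poisson (Theorem \ref{thmC}).
\item For Gaussian disorder of variance $\sigma^2\to0$ the same picture holds in volumes $\exp(aS^2/\sigma^2)$, $1<a<d/4$, where $S$ is a Sobolev constant (Theorem \ref{thmG}). Here the limits at the special energy are taken along subsequences and are weighted \v Seba processes.
\item The bound $\gamma<1/2$ is sharp for Cauchy-type tails. If $\max(1/2,2/d)<\gamma<1$, the constant eigenvector survives as an isolated eigenvector (Theorem \ref{thmE}).
\end{itemize}
To our knowledge, level repulsion has not been proved before for this model with summable hopping. The special energy and the dimension four are those of Bovier's conjecture, but our disorder decays, so there is no conflict with localization at fixed disorder.

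The closest earlier work is that of Aizenman, Shamis and Warzel \cite{ASW}, who found \v Seba statistics \cite{Seba} on the complete graph. The mechanism of resonant delocalization through one channel, the logarithmic scaling of Gaussian disorder, and the analogue of the threshold $1/2$ are theirs. On the complete graph $H_0$ has rank one, so the bound states are explicit and independent. In our setting they are dressed by the disorder on all scales and they interact at long range. We control the dressing by the renormalization recursion of \cite{Bovier,MG,MLP,SW}. We control the interaction by the fractional moment method of Aizenman and Molchanov \cite{AM}, applied to the \emph{reciprocal} potential $1/V$, for which the disorder is strong.

Section \ref{sec2} describes the model and the limit process. Section \ref{sec3} reduces the eigenvalue problem to independent blocks and states our main hypothesis. Section \ref{sec4} derives the local statistics from that hypothesis. Section \ref{sec5} states the main theorems and verifies the hypothesis for both kinds of disorder.

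\section{Model Description}\label{sec2}

Fix an integer $n\ge2$. On $\X=\{0,1,2,\dots\}$ consider the distance
\[
h(x,y)=\min\{j\ge0:\lfloor x/n^j\rfloor=\lfloor y/n^j\rfloor\}.
\]
A ball of radius $j$ has $n^j$ points, and $B_k=\{0,\dots,n^k-1\}$. Let $E_j$ be the operator that averages over balls of radius $j$. The hierarchical Laplacian is $\Delta=\sum_{j\ge1}p_jE_j$. We always assume
\begin{equation}
\sum_{j\ge1}p_j=1,\qquad C^{-1}n^{-cj}\le p_j\le Cn^{-cj},\qquad c=\frac2d ,
\end{equation}
so that $d$ is the spectral dimension. The eigenvalues of $\Delta$ are $\lambda_j=p_1+\dots+p_j$, $j\ge0$. With $N=n^k$, we study
\begin{equation}
H_k=\sum_{j=1}^kp_jE_j+V\quad\text{on }\ell^2(B_k).
\end{equation}
\emph{Energies are measured from $\lambda_k$.} The rescaled counting measure at energy $e$ and scale $A$ is
\begin{equation}
\xi_k^{e,A}=\sum_{\lambda\in\operatorname{spec}H_k}\delta_{A(\lambda-\lambda_k-e)},
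\end{equation}
with eigenvalues repeated according to multiplicity.

For $d>4$ we use three constants. If $G$ is the kernel of $(1-\Delta)^{-1}$, set
\begin{equation}
g_1=G(0,0),\qquad g_2=\sum_yG(0,y)^2,\qquad
S=\inf_{\varphi}\frac{\langle\varphi,(1-\Delta)\varphi\rangle}{\|\varphi\|_4^2},
\end{equation}
where $\varphi\ne0$ is real and finitely supported. Explicitly, $g_i=(1-1/n)\sum_{j\ge0}n^{-j}(1-\lambda_j)^{-i}<\infty$. Interpolation between $\ell^1\to\ell^2$ and $\ell^2\to\ell^\infty$ gives $\|G\|_{4/3\to4}\le g_2^{1/2}$, and therefore $S\ge g_2^{-1/2}>0$.

Throughout, $k$ is large and $C$ denotes constants independent of $k$.

\subsection{The \v Seba process}

Let $\varpi$ be a probability measure on an interval $[W_-,W_+]\subset(0,\infty)$. Let $(y_j,W_j)$ be a Poisson process with intensity $dy\otimes\varpi$, and put
\begin{equation}\label{F}
F(u)=\lim_{R\to\infty}\sum_{|y_j|\le R}\frac{W_j}{y_j-u}.
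\end{equation}
The limit exists almost surely, locally uniformly away from the $y_j$. Indeed, $\sum_{1<|y_j|\le R}W_j/y_j$ is an $L^2$-bounded martingale in $R$, and $\sum W_j/y_j^2<\infty$. The law of $F$ is invariant under real translations. The variable $F(0)$ is centered Cauchy, since its characteristic function is $\exp(-\pi|t|\int W\,d\varpi)$. These functions are studied in \cite{AW}.

\begin{defi}
The \v Seba process with weight law $\varpi$ is the zero set of $F$. If $\varpi$ is a point mass, we call it simply the \v Seba process.
\end{defi}

The zeros are real and simple, with exactly one between consecutive poles. They thus form a stationary process of intensity one. For a Poisson process, two points fall in an interval of length $t$ with probability of order $t^2$. Here the order is $t^3$, as for the Gaussian orthogonal ensemble. This linear repulsion is known for \v Seba spectra \cite{BGS}, and we include a proof that covers all our weight laws.

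\begin{prop}\label{repulsion}
For small $t$, the probability that $F$ has at least two zeros in $[-t,t]$ lies between $C^{-1}t^3$ and $Ct^3$, with $C$ depending only on $W_\pm$.
\end{prop}

\begin{proof}
Three poles in $[-t,t]$ give two zeros, which proves the lower bound. Conversely, two zeros $u_-<u_+$ have a pole between them. Remove this pole by the Mecke formula. The probability is then at most $2t\,\P(\mathcal A)$, where $\mathcal A$ is the event that
\[
F(u_-)\le-\frac{W_-}{2t}\quad\text{and}\quad F(u_+)\ge\frac{W_-}{2t}\quad\text{for some }-t\le u_-<u_+\le t .
\]
The supremum on $[-t,t]$ of the part of \eqref{F} with $|y_j|>1$ has a bounded second moment. It exceeds $W_-/4t$ in modulus with probability $O(t^2)$, and we discard that event. Define
\[
\mathcal A_\pm=\Big\{\sum_{2t<\pm y_j\le1}\frac{W_j}{|y_j|}\ge\frac{W_-}{8t}\Big\}.
\]
These sums have mean $O(\ln(1/t))$ and variance $O(1/t)$, so $\P(\mathcal A_\pm)=O(t)$. The condition at $u_-$ forces $\mathcal A_-$ or a pole in $[-2t,u_-)$. The condition at $u_+$ forces $\mathcal A_+$ or a pole in $(u_+,2t]$. By independence, each of the four combinations has probability $O(t^2)$.
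\end{proof}

We need the following case of a classical limit theorem.

\begin{theorem}[Grigelionis \cite{Grig}]\label{grig}
For each $k$, take finitely many independent point processes on $\R\times[W_-,W_+]$, each with at most one point. Suppose that the largest probability of having a point tends to zero, and that the sum of the intensities converges vaguely to $dy\otimes\varpi$. Then their union converges in law to the Poisson process with that intensity.
\end{theorem}

\section{Reduction to Independent Blocks}\label{sec3}

\subsection{Preliminaries}

Write $(\varphi,\chi)=\sum_x\varphi(x)\chi(x)$, without complex conjugation. For $0\le j<k$ put $\tau_j=\lambda_k-\lambda_j\asymp n^{-cj}$. For a ball $B\subset B_k$ of radius $r$ and a real potential $v$, define on $\ell^2(B)$
\[
L_B=\sum_{j<r}\tau_j(E_j-E_{j+1}),\qquad K_B(z)=L_B+z-v .
\]
In particular $K_{B_k}(z)=\lambda_k+z-H_k$ when $v=V$. Let $Q$ denote the projection onto functions of mean zero. Taking determinants and inverses on the range of $Q$, set
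\[
P_B=\det(QK_BQ),\quad G_B=Q(QK_BQ)^{-1}Q,\quad \psi_B=\one+G_Bv,\quad f_B=(\one,K_B\psi_B),\quad w_B=\frac{f_B}{|B|}.
\]
Then $\psi_B$ has mean one, and $w_B$ is the Schur complement of $K_B$ on the constants:
\begin{equation}\label{schur}
K_B\psi_B=w_B\one,\qquad \det K_B=P_B\,w_B .
\end{equation}
Let $t_j$ and $\phi_j$ be the eigenvalues and real orthonormal eigenvectors of $Q(v-L_B)Q$ on the range of $Q$. We call the $t_j$, counted with multiplicity, the \emph{poles} of $B$, and we call $W_j=(v,\phi_j)^2$ their \emph{weights}. The spectral theorem gives
\begin{equation}\label{herglotz}
f_B(z)=\sum_{x\in B}(z-v_x)+\sum_j\frac{W_j}{t_j-z},\qquad f_B'=(\psi_B,\psi_B),
\end{equation}
and the resolvent identity gives
\begin{equation}\label{resolvent}
G_B(z)=G_B(e)-(z-e)G_B(z)G_B(e),\qquad \psi_B(z)=\psi_B(e)-(z-e)G_B(z)\psi_B(e).
\end{equation}
The next two lemmas are identities between rational functions of $z$.

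\begin{lemma}\label{glue}
Let $B$ be the union of $q$ balls $B^1,\dots,B^q$ of radius $j$. Let $L'$ be the restriction of $L_B$ to the functions constant on each $B^i$, identified with $\C^q$. Put $\mathbf w=(w_{B^i})_i$, $K'=Q(L'+\diag\mathbf w)Q$ and $\Gamma=Q(K')^{-1}Q$. Then, for $x\in B^i$ and $y\in B^{i'}$,
\begin{gather*}
w_B=\frac1q\sum_iw_{B^i}-\frac1q(\mathbf w,\Gamma\mathbf w),\qquad \psi_B(x)=\big(1-(\Gamma\mathbf w)_i\big)\psi_{B^i}(x),\\
G_B(x,y)=\delta_{ii'}G_{B^i}(x,y)+n^{-j}\psi_{B^i}(x)\Gamma_{ii'}\psi_{B^{i'}}(y),\qquad P_B=\det K'\prod_iP_{B^i}.
\end{gather*}
\end{lemma}

\begin{proof}
We have $K_B=\bigoplus_iK_{B^i}+L_BE_j$. Eliminate the functions that have mean zero on every $B^i$. By \eqref{schur}, the Schur complement is $L'+\diag\mathbf w$, and the basis vector $n^{-j/2}\one_{B^i}$ is lifted to $n^{-j/2}\psi_{B^i}$. The formulas follow from block inversion.
\end{proof}

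\begin{lemma}\label{pert}
Suppose that $v$ has no zero on $\Lambda\subset B$, and let $v^0=v\one_{B\setminus\Lambda}$. Mark the objects built from $v^0$ with a superscript $0$, and let $T$ be the inverse of $(v^{-1}-G_B^0)|_\Lambda$. Then
\begin{gather*}
G_B=G^0_B+G^0_BTG^0_B,\qquad \psi_B=\psi^0_B+G^0_BT\psi^0_B,\\
f_B=f^0_B-(\psi^0_B,T\psi^0_B),\qquad P_B=P^0_B\det(1-G^0_Bv)|_\Lambda .
\end{gather*}
\end{lemma}

\begin{proof}
The formulas for $G_B$ and $P_B$ are the usual ones for a finite rank perturbation. With $\chi=v\one_\Lambda\psi_B$ we have $\psi_B=\psi_B^0+G_B^0\chi$, whence $\chi=T\psi^0_B$. Finally, \eqref{schur} gives $f_B=(\psi_B^0,K_B\psi_B)=f^0_B-(\psi^0_B,\chi)$.
\end{proof}

\subsection{Main Hypothesis}

Fix $c<\beta<\gamma<1/2$ and choose
\begin{equation}
\kappa=\min\{\beta-c,\ \gamma-\beta,\ \tfrac12-\gamma\},\quad 0<\mu\le\frac\kappa{100},\quad \nu=\frac\mu{100},\quad \eps=\frac\nu{100},\quad s=1-\eps .
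\end{equation}
A \emph{block} is a ball $B\subset B_k$ of radius $r=k-\lceil\mu k\rceil$. There are $q\asymp N^\mu$ blocks, and $\sum_B$ runs over all of them. Put $\eta=N^{\gamma-1+\nu}$. In the next definition, every object indexed by $B$ depends only on the potential in $B$.

\begin{defi}
A potential with independent, absolutely continuous entries satisfies Hypothesis $(H)$ if there are deterministic energies $e^0=e^0(k)$, constants $0<W_-<W_+$, events $\mathcal R_B$ and real random functions $f_B^0$ with the following properties. They are required for every real sequence $e=e(k)$ with $|e-e^0|\le2N^{-\beta}$, and we write $I=[e-\eta,e+\eta]$.
\begin{itemize}
\item[(H1)] On $\mathcal R_B$, $\big|f^0_B(e)/|B|-\vartheta_B(e-e^0)\big|\le N^{-\gamma}$ for some $\vartheta_B\in[1,C]$.
\item[(H2)] For $z=e$ and $z=e+i\eta$, $\ \sum_B\E\big[|f_B(z)-f_B^0(e)|^s;\mathcal R_B\big]\le N^{1-\gamma+\nu/10}$.
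\item[(H3)] There are events $\mathcal G_B\subset\mathcal R_B$ with $\sum_B\P(\mathcal G_B^c)\to0$. On $\mathcal G_B$ we have $|f_B(e+i\eta)-f^0_B(e)|\le C/\eta$, and $B$ has at most one pole $t_B$ in $I$, with weight $W_B\in[W_-,W_+]$.
\item[(H4)] Let $\mathcal E_B\subset\mathcal G_B$ be the event that this pole exists. Then $\max_B\P(\mathcal E_B)\to0$. There are scales $A=A(k,e)\in[N^{1-\gamma-\nu/10},N^{1-\gamma+2\nu}]$ and probability measures $\varpi_k$ on $[W_-,W_+]$ such that, for every $R>0$ and continuous $\Phi$,
\[
\sum_B\E[\Phi(W_B);\mathcal E_B,\ t_B\in U]=R\int\Phi\,d\varpi_k+o(1),
\]
uniformly over intervals $U\subset I$ of length $R/A$. For $\Phi=1$ and fixed $j$, the blocks in any ball of radius $k-j$ contribute at least $R/C_j+o(1)$.
\end{itemize}
\end{defi}

\section{\v Seba and Poisson Statistics}\label{sec4}

\begin{theorem}\label{general}
Under Hypothesis $(H)$ there are deterministic $e_k$ with $|e_k-e^0|\le N^{-\gamma+\nu}$ for which the following hold, with $A_k=A(k,e_k)$.
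\begin{itemize}
\item[(i)] Along any subsequence on which $\varpi_k\to\varpi$, the process $\xi_k^{e_k,A_k}$ converges in law to the \v Seba process with weight law $\varpi$.
\item[(ii)] Fix $R$ and $j$. Let $\mathcal D_k(a)$ be the event that every normalized eigenvector $\Psi$ with energy within $R/A_k$ of $e_k$ satisfies
\[
\|\Psi\one_{B'}\|_2\ge a\ \text{ for all balls $B'\subset B_k$ of radius $k-j$},\qquad \|\Psi\|_1\ge aN/A_k .
\]
Then $\lim_{a\downarrow0}\liminf_k\P(\mathcal D_k(a))=1$.
\item[(iii)] Let $e=e_k\pm N^{-\beta}$ and $A_k^\pm=A(k,e)$. Then $\xi_k^{e,A_k^\pm}$ converges in law to the Poisson process of intensity one. With probability tending to one, every normalized eigenvector with energy within $R/A_k^\pm$ of $e$ has all but $o(1)$ of its $\ell^2$ mass in one ball of volume at most $N^{1-\mu}$.
\end{itemize}
\end{theorem}

\begin{proof}
By compactness it suffices to work along subsequences on which $\varpi_k$ converges. For random quantities, limits and the symbols $o$ and $O$ are meant in probability.

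\medskip\noindent\textbf{Step 1: summing the blocks.}
Let $e$ be any sequence allowed in $(H)$. With probability tending to one, all the $\mathcal G_B$ occur. On $\mathcal E_B$ put $y_B=A(t_B-e)$. Terms containing $t_B$ or $y_B$ are omitted when $\mathcal E_B$ fails. By (H4) and Theorem \ref{grig}, the points $(y_B,W_B)$ converge to the Poisson process in \eqref{F}. We couple the models so that this convergence is almost sure.

By (H4), both the variance of $\sum_{|y_B|>R}W_B/y_B$ and the mean of $\sum_{|y_B|>R}W_B/y_B^2$ are at most $C/R$. For fixed $R$, the mean of $\sum_{1<|y_B|\le R}W_B/y_B$ tends to zero. Letting $R\to\infty$ after $k\to\infty$, we obtain
\begin{equation}\label{polesum}
\sum_B\frac{W_B}{y_B-u}-\E\sum_{|y_B|>1}\frac{W_B}{y_B}\longrightarrow F(u),
\end{equation}
locally uniformly in $u\in\C$ away from the poles of $F$.

Let $\tilde f_B$ be $f_B$ with the terms $t_j\in I$ deleted from \eqref{herglotz}. A term by term comparison shows that
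\[
|\tilde f_B(e)-\re f_B(e+i\eta)|\le\im f_B(e+i\eta),\qquad \sup_{|z-e|\le\eta/2}|\tilde f_B'(z)|\le\frac8\eta\im f_B(e+i\eta).
\]
Put $X_B=(\tilde f_B(e)-f^0_B(e))\one_{\mathcal G_B}$ and $Y_B=|f_B(e+i\eta)-f_B^0(e)|\one_{\mathcal G_B}$. Then $|X_B|\le2Y_B\le C/\eta$. From (H2),
\[
\sum_B\E Y_B\le(C/\eta)^\eps N^{1-\gamma+\nu/10}\le N^{1-\gamma+\nu/5}=o(\eta A^2).
\]
Since the blocks are independent, it follows that
\begin{equation}\label{small}
\Var\sum_BX_B=o(A^2),\qquad \sum_B\sup_{|z-e|\le\eta/2}|\tilde f'_B(z)|=o(A^2).
\end{equation}
Note that $\eta A\to\infty$. Thus, for deterministic real numbers $\alpha_k$,
\begin{equation}\label{sum}
\frac1A\sum_Bf_B(e+u/A)=F(u)+\alpha_k+\frac1A\sum_Bf^0_B(e)+o(1),
\end{equation}
in the same sense as in \eqref{polesum}. We have also shown that on $\mathcal G_B$, for $|z-e|\le\eta/2$,
\begin{equation}\label{single}
\Big|f_B(z)-f_B^0(e)-\frac{W_B}{t_B-z}\Big|\le\frac C\eta .
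\end{equation}

\medskip\noindent\textbf{Step 2: joining the blocks.}
Apply Lemma \ref{glue} to $B_k$ and its blocks. Here $L'\ge p_kQ$ and $p_k\asymp N^{-c}$. Suppose that $z$ is not a pole of any block and that
\begin{equation}\label{wsmall}
m:=\max_B|w_B(z)|\le N^{-\beta+2\mu}.
\end{equation}
Then $\|\Gamma\|\le CN^c$ and $P_{B_k}(z)\ne0$. Moreover,
\begin{equation}\label{top}
f_{B_k}(z)=\sum_Bf_B(z)+O(N^{1+c}m^2),\qquad \psi_{B_k}=(1+o(1))\psi_B\ \text{ on each block }B.
\end{equation}
If such a $z$ is an eigenvalue, its eigenspace is spanned by $\psi_{B_k}(z)$. Suppose that these conditions hold on a circle. Then $\det K'$ has winding number zero there, as one sees by shrinking $\mathbf w$ linearly to zero. By \eqref{schur} and the argument principle, the counts inside the circle satisfy
\begin{equation}\label{count}
\#\{\text{eigenvalues}\}=\#\{\text{poles of blocks}\}+\text{winding number of }f_{B_k}.
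\end{equation}

\medskip\noindent\textbf{Step 3: the special energy.}
Take $e=e^0\pm N^{-\gamma+\nu}$. By (H2) and Markov's inequality, $\sum_B|f_B(e)-f_B^0(e)|\le N^{1-\gamma+\nu/2}$ with probability tending to one. Then (H1) gives $m\le N^{-\gamma+2\mu}$, so the error in \eqref{top} is $O(N^{1-\gamma-\kappa})$. Using (H1) again, we find that $\pm f_{B_k}(e)>0$.

For each fixed $e$, both $P_{B_k}(e)$ and $\det K_{B_k}(e)$ are non-zero almost surely. Hence $\P(f_{B_k}(e)>0)$ is continuous in $e$. We can therefore choose $e_k$ between these two energies with
\begin{equation}\label{median}
\P(f_{B_k}(e_k)>0)=\tfrac12 .
\end{equation}

\medskip\noindent\textbf{Step 4: proof of (i) and (ii).}
Let $e=e_k$. By (H1), the variance of $\sum_Bf^0_B(e)\one_{\mathcal R_B}$ is at most $CN^{2-2\gamma+2\nu-\mu}=o(A^2)$. We may therefore absorb this sum into $\alpha_k$ in \eqref{sum}. For $u$ in a compact set avoiding the poles of $F$, \eqref{single} gives $m\le N^{-\gamma+2\mu}$. Thus \eqref{top} yields
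\[
A^{-1}f_{B_k}(e+u/A)=F(u)+\alpha_k+o(1).
\]
Since $F(0)$ is centered Cauchy, \eqref{median} forces $\alpha_k\to0$.

Fix an interval in the variable $u$. Almost surely its endpoints are neither zeros nor poles of $F$. On the circle with this diameter, $f_{B_k}$ has the same winding number as $F$, with probability tending to one. By \eqref{count}, the number of rescaled eigenvalues in the interval converges to the number of zeros of $F$. This proves (i).

Now let $z=e+u/A$ be an eigenvalue, with $u$ converging to a zero $u_*$ of $F$. For a union of blocks $B'$, equations \eqref{herglotz}, \eqref{small} and \eqref{top} give
\begin{equation}\label{mass}
A^{-2}\|\psi_{B_k}(z)\one_{B'}\|_2^2=(1+o(1))\sum_{B\subset B'}\frac{W_B}{(y_B-u)^2}+o(1).
\end{equation}
For $B'=B_k$ this tends to $F'(u_*)<\infty$. If $B'$ has radius $k-j$, then by (H4) the probability that none of its blocks has $|y_B|\le R'$ is at most $\exp(-R'/C_j)+o(1)$. So \eqref{mass} is bounded away from zero in probability. Finally $\|\psi_{B_k}\|_1\ge N$, because $\psi_{B_k}$ has mean one. This proves (ii).

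\medskip\noindent\textbf{Step 5: proof of (iii).}
Let $e=e_k\pm N^{-\beta}$. On a fixed circle in the variable $u$, (H1) and \eqref{single} give $m\le CN^{-\beta}$ and $\pm\re w_B\ge N^{-\beta}/2$. The error in \eqref{top} is $o(N^{1-\beta})$, so $f_{B_k}$ has winding number zero. By \eqref{count}, the rescaled eigenvalues have the same limit as the $y_B$. This limit is Poisson.

Consider an eigenvalue $e+u/A$ with $u-y_B\to0$. For $|z-t_B|\ge N^{\beta-1-\nu}$ and $z$ within $o(1/A)$ of $t_B$, condition \eqref{wsmall} holds by \eqref{single}. On the circle $|z-t_B|=N^{\beta-1-\nu}$ we have
\[
f_{B_k}(z)=\frac{W_B}{t_B-z}+O(N^{1-\beta}).
\]
The winding number is $-1$, so this circle encloses no eigenvalue. Consequently \eqref{mass} applies to our eigenvalue. The term of the block $B$ diverges, while the sum of the other terms stays bounded.
\end{proof}

Two comments clarify the content of the theorem.
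\begin{itemize}
\item The poles of the blocks are Poisson in both (i) and (iii). In (i) the eigenvalues lie at distances of order $1/A$ from them, and this causes the repulsion. In (iii) the eigenvalues attach to the poles.
\item Part (ii) expresses partial delocalization of the kind found in \cite{ASW}. It does not say that the eigenvectors are flat.
\end{itemize}

\section{The Hierarchical Anderson Model with decaying random potential}\label{sec5}

We consider two kinds of disorder.
\begin{itemize}
\item[(C)] $V_x=(1+x)^{-\gamma}\omega_x$. The $\omega_x$ are i.i.d.\ with a density $\rho(v)\le C/(1+v^2)$ such that $v^2\rho(v)\to\rho_+>0$ as $v\to+\infty$.
\item[(G)] The $V_x$, $x\in B_k$, are i.i.d.\ centered Gaussians of variance $\sigma^2=(1+o(1))\,S^2/(2\gamma\ln N)$.
\end{itemize}
Case (G) is homogeneous within each volume. It also describes the non-homogeneous Gaussian potential with $\Var V_x=S^2/(2\gamma\,h(0,x)\ln n)$, restricted to a ball of radius $k$ at distance $k+1$ from the origin.

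\begin{theorem}\label{thmC}
Assume (C), $d>4$ and $2/d<\beta<\gamma<1/2$, and let $\delta>0$. Put
\[
A_k=\frac{\rho_+g_2}{1-\gamma}N^{1-\gamma}.
\]
There are deterministic $e_k=O(N^{-\gamma+\delta})$ such that $\xi_k^{e_k,A_k}$ converges in law to the \v Seba process, while $\xi_k^{e_k\pm N^{-\beta},A_k}$ converge in law to the Poisson process of intensity one. The eigenvectors obey Theorem \ref{general}(ii) and (iii), for some $\mu>0$.
\end{theorem}

\begin{theorem}\label{thmG}
Assume (G), $d>4$ and $2/d<\beta<\gamma<1/2$, and let $\delta>0$. There are deterministic $e_k=O(\sigma)$ and $A_k,A_k^\pm\in[N^{1-\gamma-\delta},N^{1-\gamma+\delta}]$ with the following properties. The sequence $\xi_k^{e_k,A_k}$ is tight. Each of its limit points is a \v Seba process whose weight law is supported in a fixed compact subset of $(0,\infty)$, and so has the repulsion of Proposition \ref{repulsion}. The processes $\xi_k^{e_k\pm N^{-\beta},A_k^\pm}$ converge in law to the Poisson process of intensity one. The eigenvectors obey Theorem \ref{general}(ii) and (iii), for some $\mu>0$.
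\end{theorem}

\begin{theorem}\label{thmE}
Assume (C), $d>2$ and $\max(1/2,2/d)<\beta<\gamma<1$. With probability tending to one, $H_k$ has exactly one eigenvalue within $N^{-\beta}$ of $\lambda_k$. Its normalized real eigenvector lies within $o(1)$ of $\pm N^{-1/2}\one$ in $\ell^2$.
\end{theorem}

We do not identify the weight law in case (G), and we make no claim for $\gamma\le2/d$ or $\gamma=1/2$.

\subsection{Proof of Theorems \ref{thmC} and \ref{thmG}}

Choose $\mu$ so small that $2\nu<\delta$. By Theorem \ref{general}, it suffices to verify $(H)$.

Divide each block into \emph{cells} $b$, which are balls of radius $\ell$ and volume $M=n^\ell$. Write $V_b$ for the potential on $b$.
\begin{itemize}
\item In case (C), $\ell=0$. Every cell is called \emph{active}, and none is called \emph{heavy}. The block containing the origin is called \emph{exceptional}.
\item In case (G), $\ell$ is a large constant, chosen after $\eps$. A cell is active if $\|V_b\|_2>(1-\eps)S$, and heavy if $\|V_b\|_2^2>\frac32S^2$. No block is exceptional.
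\end{itemize}
The threshold $S$ is the $\ell^2$ size of the cheapest potential that binds a state at the edge, as in the optimal fluctuation method \cite{HL}. Constants may depend on $\ell$ unless we say otherwise.

The \emph{background} $V^0$ is obtained by setting $V$ to zero on the active cells. We use Lemma \ref{pert} with $\Lambda$ equal to the union of those cells. This defines $G^0_B$, $\psi_B^0$, $f_B^0$ and $T$. Put $J(x,y)=n^{-(1-c)h(x,y)}$. On $B_k$,
\begin{equation}\label{J}
\sum_yJ(x,y)\le CN^c,\qquad \sum_yJ(x,y)^2\le C,\qquad \sum_yJ(x,y)J(y,x')\le CN^cJ(x,x').
\end{equation}
The second bound uses $d>4$. The third follows from the first, because one of the two factors is at most $J(x,x')$.

\begin{prop}\label{background}
There is a deterministic $e^0$, equal to $0$ in case (C) and of size $O(\sigma)$ in case (G), for which the following holds in every block with probability at least $1-N^{-3}$. The background has no pole in $\mathbb D=\{|z-e^0|\le3N^{-\beta}\}$, and for $z\in\mathbb D$,
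\begin{equation}\label{R1}
|G^0_B(x,y;z)|\le CJ(x,y),\qquad|\psi^0_B(x;z)|\le C,\qquad |w_B^0(e^0)|\le N^{-\gamma}.
\end{equation}
In case (G), for real $z\in\mathbb D$ and every cell $b$ on which $V^0=0$, we also have
\begin{equation}\label{R2}
\psi^0_B\ge\tfrac12\ \text{ on }b,\qquad a_0\tau_\ell\le\frac{M}{(\one_b,G^0_B\one_b)}\le\tau_\ell+\frac{p_\ell}2,
\end{equation}
with $a_0>0$ independent of $\ell$.
\end{prop}

\begin{proof}
In case (C) we have $\psi^0_B=\one$, $w_B^0=z$ and $G_B^0=\sum_{j<r}(\tau_j+z)^{-1}(E_j-E_{j+1})$. This gives \eqref{R1}. It also gives, uniformly in $\mathbb D$,
\begin{equation}\label{free}
G^0_B(x,x;z)\to g_1,\qquad\|G^0_B(z)\delta_x\|_2^2\to g_2 .
\end{equation}
We turn to case (G).

\medskip\noindent\textbf{One cell.}
Let $\|v\|_2\le(1-\eps)S$, and let $e$ be real with $|e|\le\eps\tau_\ell/4$. For $\varphi$ of mean zero on $b$ we have $(\varphi,L_b\varphi)\ge(1-o(1))S\|\varphi\|_4^2$. H\"older's inequality then gives $QK_b(e)Q\ge\frac\eps2L_b$. Apply this to $\varphi=G_bv$:
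\[
\tfrac\eps2(\varphi,L_b\varphi)\le(\varphi,v)\le S\tau_\ell^{-1/2}(\varphi,L_b\varphi)^{1/2},\qquad\text{so}\qquad\|\varphi\|_4^2\le\frac{8S}{\eps^2\tau_\ell}.
\]
Since $1/\tau_\ell\asymp M^c$ and $c<1/2$, we get $\|\psi_b\|_4^2\le2M^{1/2}$ for large $\ell$. As $\partial f_b/\partial v_x=-\psi_b(x)^2$, the map $v\mapsto w_b(e)$ is $2M^{-1/2}$-Lipschitz on this ball. It equals $e$ at $v=0$.

Let $[X]$ be the least $a\ge0$ such that $\E\exp(t(X-\E X))\le\exp(a^2t^2/2)$ for all real $t$. We use the following standard facts \cite[Chapter 2]{Ver}, \cite[Theorem 5.5]{BLM}.
\begin{itemize}
\item $[\cdot]$ is a seminorm, and $[\sum X_i]^2\le\sum[X_i]^2$ for independent variables.
\item If $|Y|\le\sum|X_i-\E X_i|$, then $[Y]\le C\sum[X_i]$ with an absolute constant.
\item A $1$-Lipschitz function $X$ of $V_b$ has $[X]\le\sigma$.
\end{itemize}
Extend $w_b(e)$ to $\R^M$ with the same Lipschitz constant. The extension differs from $w_b^0(e)$ only when $b$ is active. As $\E\|V_b\|_2\to0$, the difference is then at most
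\[
2M^{-1/2}\|V_b\|_2\le4M^{-1/2}\big|\|V_b\|_2-\E\|V_b\|_2\big|.
\]
Hence
\begin{equation}\label{start}
[w^0_b(e)]\le C_1\sigma M^{-1/2},\qquad|\E w^0_b(e)-e|\le2\sigma .
\end{equation}
The constants $C_1,\dots,C_4$ in this proof do not depend on $\ell$.

\medskip\noindent\textbf{The recursion.}
Use Lemma \ref{glue} to pass from radius $j$ to radius $j+1$, so that $q=n$ and $L'=\tau_jQ$. If $\max_i|w_i|\le a_1\tau_j$ with $a_1\le1/2$, then $\|\Gamma\|\le2/\tau_j$. Since $\Gamma$ annihilates constants, for every real $m$ we have
\[
|(\mathbf w,\Gamma\mathbf w)|/n\le2a_1\sum_i|w_i-m| .
\]
Multiply this nonlinear term by a continuous cutoff with values in $[0,1]$, equal to $1$ when $\max|w_i|\le a_1\tau_j/2$ and to $0$ when $\max|w_i|\ge a_1\tau_j$. Start the modified recursion from the $w_b^0(e)$. At each radius $j$ it produces i.i.d.\ variables $\hat w$. Their means $m_j$ and seminorms $s_j$ satisfy
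\[
s_{j+1}\le(n^{-1/2}+C_2a_1)s_j,\qquad|m_{j+1}-m_j|\le C_2a_1s_j ,
\]
where $C_2$ depends only on $n$. Fix $a_1$ with $n^{-1/2}+C_2a_1\le n^{-1/2+\mu}$. By \eqref{start},
\[
s_j\le C_1\sigma M^{-1/2}n^{-(1/2-\mu)(j-\ell)},\qquad m_r(e)=e+O(\sigma).
\]
The function $m_r$ is continuous, so it vanishes at some $e^0=O(\sigma)$. At this energy, summing the increments backwards from $r$ bounds $|m_j|$ by a constant times the bound on $s_j$.

With probability at least $1-N^{-3}$, every $\hat w$ lies within $\sqrt{10\ln N}\,s_j$ of its mean. Since $\sigma\sqrt{\ln N}$ is bounded, we then have, at every radius $\ell\le j\le r$,
\[
|\hat w|\le C_3M^{-1/2}n^{-(1/2-\mu)(j-\ell)}\le\delta_j\tau_j,\qquad \delta_j=C_4M^{c-1/2}n^{-(1/2-\mu-c)(j-\ell)} .
\]
The sum $\delta_*=\sum_{j\ge\ell}\delta_j$ tends to zero as $\ell\to\infty$. For large $\ell$ every cutoff therefore equals one, and $\hat w=w^0(e^0)$. The case $j=r$ gives the last bound in \eqref{R1}.

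\medskip\noindent\textbf{The kernels.}
At $z=e^0$ we now have $\Gamma=\tau_j^{-1}(Q+O(\delta_j))$ at each step. By Lemma \ref{glue}, $\psi^0_{B'}=(1+O(\delta_*))\psi^0_b$ on each cell $b\subset B'\subset B$. Summing the formula for $G$ over the radii gives \eqref{R1} at $e^0$. If $V^0=0$ on $b$, then $\psi_b^0=\one$ and
\[
\frac{(\one_b,G_B^0\one_b)}M=(1+O(\delta_*))\Big(1-\frac1n\Big)\sum_{j=\ell}^{r-1}\frac{n^{\ell-j}}{\tau_j}.
\]
This lies between $(1-O(\delta_*)-o(1))/\tau_\ell$ and $C/\tau_\ell$, with constants independent of $\ell$. The ratio $p_\ell/\tau_\ell$ is bounded below, so \eqref{R2} holds at $e^0$ with room to spare once $\ell$ is large.

Finally, iterate \eqref{resolvent} and use \eqref{J}. For $z\in\mathbb D$, the kernel $G_B^0$ changes by at most $CN^{c-\beta}J$, and $\psi_B^0$ changes by at most $CN^{c-\beta}$.
\end{proof}

Call a background on $B$ \emph{regular} if it has the properties in Proposition \ref{background}, and let $\mathcal R_B$ be the event that $V^0$ is regular on $B$. At real energies, $(f_B^0)'=\|\psi_B^0\|_2^2$ lies between $|B|$ and $C|B|$. This proves (H1).

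We next estimate $T$. For a matrix $X$, let $|X|$ be the sum of the moduli of its entries. Put $\theta_x=C(1+x)^{-s\gamma}$ in case (C), $\theta_b=N^{-\gamma+2\eps}$ in case (G), and $\Theta_B=\sum_{b\subset B}\theta_b$. Then
\begin{equation}\label{Theta}
\sum_B\Theta_B\le N^{1-\gamma+2\eps},\qquad\max_B\Theta_B\le N^{1-\gamma-\mu/2+2\eps}.
\end{equation}
Write $V^{(b)}$ for $V$ with the cell $b$ set to zero and declared inactive. Objects built from this potential carry the superscript $(b)$.

\begin{prop}\label{moments}
For every complex symmetric matrix $\sg$ on a cell $b$,
\begin{equation}\label{apriori}
\E\big[|(V_b^{-1}-\sg)^{-1}|^s;\ b\text{ active}\big]\le\theta_b,\qquad \E\big[|(V_b^{-1}-\sg)^{-1}|^s;\ b\text{ heavy}\big]\le N^{-\kappa}\theta_b .
\end{equation}
For $z\in\mathbb D$ and every block,
\begin{equation}\label{T1}
\E\big[|T|^s;\mathcal R_B\big]\le C\Theta_B .
\end{equation}
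If $B$ is not exceptional and $x\in B$, then also
\begin{equation}\label{T2}
\E\Big[\sum_{b\ne b'}|T_{bb'}|^s;\mathcal R_B\Big]\le CN^{-\kappa}\Theta_B,\qquad \E\big[\|TG_B^0\delta_x\|_1^s;\mathcal R_B\big]\le CN^{-\kappa}.
\end{equation}
The bounds \eqref{T1} and \eqref{T2} hold for $V^{(b)}$ as well, with its own background.
\end{prop}

\begin{proof}
If a real variable $Y$ has a density bounded by $a$, then $\E|Y-\zeta|^{-s}\le Ca^s$ for all $\zeta\in\C$. In case (C), the density of $1/V_x$ is at most $C(1+x)^{-\gamma}$, and \eqref{apriori} follows.

In case (G), for fixed $t$, the density of $V_b$ on $\{\|v\|_2>t\}$ is at most
\[
C\sigma^{-M}\exp(-t^2/2\sigma^2)\exp(-\|v\|_2^2)=N^{-\gamma t^2/S^2+o(1)}\exp(-\|v\|_2^2).
\]
Under the normalized weight $\exp(-\|v\|_2^2)$, the $1/v_x$ are independent with bounded densities. A diagonal entry of $(v^{-1}-\sg)^{-1}$ has the form $(1/v_x-\zeta)^{-1}$, with $\zeta$ independent of $v_x$. An off-diagonal entry has the form $\zeta/(YY'-\zeta^2)$. Here $Y=1/v_x-\zeta_1$ and $Y'=1/v_{x'}-\zeta_2$, and $\zeta,\zeta_1,\zeta_2$ do not depend on $v_x,v_{x'}$. Comparing $|Y|$ and $|Y'|$ with $|\zeta|/2$ shows that
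\[
\Big|\frac{\zeta}{YY'-\zeta^2}\Big|\le\frac2{|Y'-\zeta^2/Y|}+\frac2{|Y-\zeta^2/Y'|}+\frac1{|Y|}.
\]
So all entries have bounded $s$-th moments under this weight. Taking $t=(1-\eps)S$ and $t^2=\frac32S^2$, and using $\kappa\le\gamma/2$, we obtain \eqref{apriori}.

For the remaining bounds we use the self-avoiding path expansion of the fractional moment method \cite{AM,AWbook}. For a set $\Lambda$ of active cells, let $T^\Lambda$ be the inverse of $(V^{-1}-G_B^0)|_\Lambda$. It exists almost surely, and for $b\ne b'$,
\[
T^\Lambda_{bb'}=T^\Lambda_{bb}\sum_{b''\in\Lambda\setminus b}(G^0_B)_{bb''}T^{\Lambda\setminus b}_{b''b'} .
\]
Iterating expresses $T_{bb'}$ as a sum over self-avoiding paths $b=b_0,\dots,b_m=b'$ of active cells. The diagonal factor at $b_i$ has the form $(V_{b_i}^{-1}-\sg)^{-1}$, where $\sg$ does not involve $V_{b_0},\dots,V_{b_i}$.

Condition on $V^0$ and on the set of active cells. This determines $\mathcal R_B$ and leaves the active $V_b$ independent. Integrate successively over $V_{b_0},V_{b_1},\dots$. By \eqref{apriori}, the cell $b_i$ contributes at most $\theta_{b_i}/\P(b_i\text{ active})$. Bound $G_B^0$ by \eqref{R1}, drop the indicator of $\mathcal R_B$, and average over the active set. With $J(b,b')=\max_{x\in b,\,y\in b'}J(x,y)$, we get
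\[
\E\big[|T_{bb'}|^s;\mathcal R_B\big]\le\theta_b\sum_{\text{paths}}\ \prod_{i=1}^mCJ(b_{i-1},b_i)^s\theta_{b_i}.
\]
In a non-exceptional block,
\[
\sum_{b'}CJ(b,b')^s\theta_{b'}\le CN^{c+\eps}N^{-\gamma+\mu+2\eps}\le N^{-\kappa}.
\]
Summing the geometric series proves \eqref{T1} and \eqref{T2} there.

For the exceptional block, note that $s(1-c+\gamma)>1$. By H\"older's inequality, $\sum_yCJ(x,y)^s\theta_y$ is bounded uniformly in $x$ and $k$. For a suitable constant $y_0$, the part with $y\ge y_0$ is at most $1/2$. A self-avoiding path visits $\{y<y_0\}$ at most $y_0$ times. The total weight of the paths from any site is therefore at most $\sum_{i\le y_0}2(2C)^i$, which proves \eqref{T1}.
\end{proof}

On $\mathcal R_B$, Lemma \ref{pert} and \eqref{R1} give
\begin{equation}\label{fdiff}
|f_B(z)-f_B^0(e)|\le C|T(z)|+C|B|\,|z-e| .
\end{equation}
Together with \eqref{Theta} and \eqref{T1}, this proves (H2).

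From now on fix $e$ as in $(H)$, and put $\eta_1=N^\nu\eta$ and $z_1=e+i\eta_1$. Since $\gamma<1/2$, our choice of $\nu$ gives $N\eta_1^2\to0$.

\begin{defi}
A potential on a block is \emph{silent} if its background is regular and $|T(z_1)|\le1/(\eta_1\ln N)$. A cell $b$ of a non-exceptional block is \emph{quiet} if $V^{(b)}$ is silent and
\[
\|T^{(b)}(e)G_B^0(e)\delta_x\|_1\le N^{-\kappa/2}\qquad\text{for all }x\in b.
\]
Here $G^0_B$ refers to the background of $V^{(b)}$. The event $\mathcal G_B$ occurs if $V$ is silent on $B$, or if $B$ has a cell that is active, quiet and not heavy.
\end{defi}

Quietness of $b$ is independent of $V_b$. If $b$ is active, then $V$ and $V^{(b)}$ have the same background. In particular $\mathcal G_B\subset\mathcal R_B$.

\begin{prop}\label{good}
We have $\sum_B\P(B\text{ not silent})\le N^{3\nu}$ and $\max_B\P(B\text{ not silent})\le N^{-\mu/3}$. A cell of a non-exceptional block fails to be quiet with probability at most $N^{-\mu/3}$. Finally,
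\[
\sum_B\P(\mathcal G_B^c)\le N^{-\mu/4}.
\]
\end{prop}

\begin{proof}
The first two bounds follow from \eqref{Theta}, \eqref{T1} and Markov's inequality, since $(\eta_1\ln N)^s\le\eta_1N^\eps$. The background of $V^{(b)}$ is irregular with probability at most $N^{-3}/\P(b\text{ active})\le N^{-2}$. The bound on quietness then follows in the same way, using also \eqref{T2}.

Let $B$ be non-exceptional. On $\mathcal R_B\setminus\mathcal G_B$ we have $|T(z_1)|>1/(\eta_1\ln N)$, and every active cell is heavy or not quiet. For an active cell, the Schur complement formula gives
\[
T_{bb}=\big(V_b^{-1}-G_B^{(b)}|_b\big)^{-1}.
\]
Integrate first over $V_b$. By \eqref{apriori} and \eqref{T2},
\[
\E\big[|T(z_1)|^s;\mathcal R_B\setminus\mathcal G_B\big]\le C(N^{-\kappa}+N^{-\mu/3})\Theta_B .
\]
Markov's inequality bounds the sum of the probabilities of these events by $N^{3\nu-\mu/3}$. It remains to add the probabilities of an irregular background and of a non-silent exceptional block.
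\end{proof}

The next proposition completes the proof of (H3).

\begin{prop}\label{onepole}
There are constants $0<W_-<W_+$ for which the following hold.
\begin{itemize}
\item[(a)] A silent potential has no pole within $\eta_1$ of $e$. It satisfies $\|\psi_B(e)\|_2\le C/\eta_1$, and $|f_B(z)-f^0_B(e)|\le C/\eta_1$ for $|z-e|\le\eta$.
\item[(b)] If $b$ is quiet and active, then $|f_B(e+i\eta)-f_B^0(e)|\le C/\eta$.
\item[(c)] If $b$ is quiet and not heavy, then $B$ has at most one pole in $I$. Its weight lies in $[W_-,W_+]$, and its normalized eigenvector satisfies $\|\phi\one_b\|_2\ge1/C$.
\end{itemize}
\end{prop}

\begin{proof}
(a) By Lemma \ref{pert}, $\tr G_B=\tr G^0_B+\tr(T(G_B^0)^2)$. Using \eqref{J} and \eqref{R1},
\begin{equation}\label{trace}
|\im\tr G_B(z_1)|\le\big(N\eta_1+|T(z_1)|\big)\max_x\|G_B^0(z_1)\delta_x\|_2^2=o(1/\eta_1).
\end{equation}
A pole within $\eta_1$ of $e$ would contribute at least $1/(2\eta_1)$, so there is none. By \eqref{fdiff}, $|f_B(z_1)-f_B^0(e)|\le1/\eta_1$, and in particular $\im f_B(z_1)\le1/\eta_1$. As no pole is near, \eqref{herglotz} gives
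\[
|f_B(z)-f_B(z_1)|\le C\im f_B(z_1),\qquad \|\psi_B(e)\|_2^2=f_B'(e)\le C\eta_1^{-1}\im f_B(z_1).
\]

(b) We first claim that for every quiet cell $b$, uniformly in $x\in b$ and $|z-e|\le\eta$,
\begin{equation}\label{cavity}
\|G_B^{(b)}(z)\delta_x-G^0_B(e)\delta_x\|_2=o(1),\qquad\psi_B^{(b)}(x;z)=\psi_B^0(x;e)+o(1).
\end{equation}
At $z=e$ the two differences are $G^0_B\chi$ and $(\chi,\psi_B^0)$, where $\chi=T^{(b)}G_B^0\delta_x$. Both are at most $C\|\chi\|_1=o(1)$. By \eqref{resolvent} and part (a) applied to $V^{(b)}$, moving from $e$ to $z$ changes them by at most $C\eta/\eta_1$. This proves the claim.

Let $\sg(z)=G_B^{(b)}(z)|_b$ and $\sm(z)=\sg(z)^{-1}$. In case (C), $\sg=g_1+o(1)$. In case (G), $V^{(b)}$ vanishes on $b$. Lemma \ref{glue} then shows that $\psi_B^{(b)}$ is constant on $b$, and that on $\ell^2(b)$
\begin{equation}\label{m}
\sm(z)=L_b+z(1-E_\ell)+\Sigma(z)E_\ell,\qquad\Sigma(z)=\frac M{(\one_b,G^{(b)}_B(z)\one_b)} .
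\end{equation}
Here $z=o(1)$, and by \eqref{cavity} $\Sigma(z)$ is within $o(1)$ of the interval in \eqref{R2}. In both cases $\|\sm\|\le C$. At $z=e+i\eta$ we therefore have
\[
-\im\sg=\eta\,\big((G_B^{(b)})^*G_B^{(b)}\big)|_b\ge\eta\,\sg^*\sg\ge\eta/C .
\]
Hence $\|(V_b^{-1}-\sg)^{-1}\|\le C/\eta$. Lemma \ref{pert} with $\Lambda=b$ gives $|f_B-f_B^{(b)}|\le C/\eta$, and (a) completes the proof of (b).

(c) The potential $V^{(b)}$ has no pole in $I$. By Lemma \ref{pert}, the poles of $V$ in $I$ are the zeros of $\det(\sm(t)-V_b)$. Moreover,
\begin{equation}\label{slope}
\sm'(t)=\sm\,\big((G_B^{(b)})^2\big)|_b\,\sm\ge1 .
\end{equation}
At such a pole, the eigenvector satisfies
\begin{equation}\label{eigenvector}
\phi=G_B^{(b)}(t)\chi,\qquad\chi=V_b\phi|_b=\sm(t)\phi|_b,\qquad(V,\phi)=(\psi_B^{(b)}(t),\chi).
\end{equation}
Thus $1\le C\|\chi\|_2\le C\|\phi\one_b\|_2$, and the weight is at most $C$. In case (C), $\sm$ is a scalar, so \eqref{slope} gives uniqueness. By \eqref{free} and \eqref{cavity}, the weight is then $1/g_2+o(1)$.

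In case (G), we claim that for large $\ell$ and all $t\in I$,
\begin{equation}\label{sobolev}
(1-\eps)S\le\min_{\varphi\ne0}\frac{(\varphi,\sm(t)\varphi)}{\|\varphi\|_4^2}\le(1+\eps)S .
\end{equation}
For the lower bound, split $\varphi=\varphi_0+\varphi_1$ with $\varphi_1=E_\ell\varphi$. By \eqref{m},
\[
(\varphi,\sm\varphi)\ge(1-o(1))\big(S\|\varphi_0\|_4^2+a_0\tau_\ell M^{1/2}\|\varphi_1\|_4^2\big).
\]
Since $\tau_\ell M^{1/2}\to\infty$ with $\ell$, the triangle and Cauchy--Schwarz inequalities give the bound. For the upper bound, place a fixed finitely supported near-minimizer for $S$ inside $b$, and use
\[
(\varphi,\sm\varphi)\le(\varphi,(1-\Delta)\varphi)+(\tau_{\ell-1}+o(1))\|\varphi\|_2^2 .
\]

Next rewrite \eqref{m} as
\[
\sm(t)=\tau_0+t-\sum_{j=1}^{\ell-1}p_jE_j-(\tau_{\ell-1}+t-\Sigma)E_\ell .
\]
By \eqref{R2}, all its off-diagonal entries are negative. By the Perron--Frobenius theorem, the lowest eigenvalue of $\sm(t)-V_b$ is simple with a positive eigenvector, and every other eigenvector changes sign.

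Suppose that a sign-changing eigenvector $\varphi=\varphi_+-\varphi_-$ has a non-positive eigenvalue. Pairing the eigenvalue equation with $\varphi_\pm$ gives $(\varphi_\pm,\sm\varphi_\pm)\le(\varphi_\pm,V_b\varphi_\pm)$. By \eqref{sobolev} and H\"older's inequality, $V_b$ then has norm at least $(1-\eps)S$ on each of two disjoint sets. So $b$ is heavy, contrary to assumption.

Only the lowest eigenvalue can therefore vanish, and by \eqref{slope} it does so at most once, with a simple zero. At that pole we may take $\phi>0$ on $b$. Then
\[
(\one_b,\chi)=\Sigma\,(\one_b,\phi)\ge\Sigma\,\|\phi\one_b\|_2\ge1/C .
\]
Since $\psi_B^{(b)}$ is constant and at least $1/3$ on $b$, \eqref{eigenvector} bounds the weight from below.
\end{proof}

It remains to prove (H4). A block with a pole in $I$ is not silent, so $\max_B\P(\mathcal E_B)\to0$ by Proposition \ref{good}.

\medskip\noindent\textbf{Proof of (H4) in case (C).}
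The event $\mathcal E_B$ occurs exactly when $B$ has a quiet site and a pole in $I$. That quiet site is unique. Indeed, \eqref{cavity} and \eqref{eigenvector} give $\phi=\pm g_2^{-1/2}G^0_B(e)\delta_x+o(1)$ for every quiet $x$, whereas $\|G_B^0(e)(\delta_x\pm\delta_{x'})\|_2\ge1/2$ for $x\ne x'$.

Condition on the potential away from a quiet site $x$. There is a pole in $U$ exactly when $1/V_x\in\sg(U)$. On $I$ we have $\sg=g_1+o(1)$ and $\sg'=-g_2+o(1)$. Near $g_1$, the density of $1/V_x$ is $(\rho_++o(1))(1+x)^{-\gamma}$, uniformly outside the exceptional block. For every non-exceptional block it follows that
\[
\P(\mathcal E_B,\ t_B\in U)=(1+o(1))\,\rho_+g_2|U|\sum_{x\in B}(1+x)^{-\gamma}.
\]
Summation gives (H4), with $A=\rho_+g_2N^{1-\gamma}/(1-\gamma)$ and $\varpi_k=\delta_{1/g_2}$. This proves Theorem \ref{thmC}. \qed

\medskip\noindent\textbf{Proof of (H4) in case (G).}
Define
\[
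\pi(U\times Y)=\sum_B\P(\mathcal E_B,\ t_B\in U,\ W_B\in Y),\qquad A=\frac{\pi(I\times\R)}{2\eta},\qquad\varpi_k(Y)=\frac{\pi(I\times Y)}{\pi(I\times\R)} .
\]
Proposition \ref{good} gives $A\le N^{1-\gamma+2\nu}$.

For the lower bound, condition on the potential outside a quiet cell $b$. Let $\lambda_*(v)$ be the lowest eigenvalue of $\sm(e)-v$. It is $1$-Lipschitz in $v$, and $\lambda_*(v+a\one)=\lambda_*(v)-a$. Let $\varphi$ be a minimizer in \eqref{sobolev} at $t=e$, with $\|\varphi\|_4=1$. Then $\lambda_*((1+\eps)S\varphi^2)\le0<\lambda_*(0)$. Hence $\lambda_*(v_*)=0$ for some $v_*$ with $\|v_*\|_2\le(1+\eps)S$. Consider the potentials
\[
v_*+v'+\big(\lambda_*(v_*+v')+a\big)\one,\qquad v'\perp\one,\quad\|v'\|_2\le\sigma,\quad|a|\le\eta .
\]
They lie within $o(1)$ of $v_*$, so they are not heavy. They have $|\lambda_*|\le\eta$, so by \eqref{slope} each produces a pole in $I$. They fill a set of Lebesgue measure at least $\sigma^{M-1}\eta/C$, whose Gaussian measure is at least $\eta N^{-\gamma-2\eps}$.

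Each of the $N/M$ cells is quiet with probability $1-o(1)$. By Proposition \ref{onepole}(c), a block with a pole in $I$ has at most $C$ cells that are quiet and not heavy. Summing over the cells, and subtracting $\sum_B\P(\mathcal G_B^c)$, we obtain $A\ge N^{1-\gamma-3\eps}$.

Finally we prove that $\pi$ is nearly invariant under translations. Adding a constant $a$ to the potential on $B$ moves every pole by $a$ and preserves its weight. The shifted law has density
\[
\exp\Big(\frac a{\sigma^2}\sum_{x\in B}V_x-\frac{a^2|B|}{2\sigma^2}\Big)
\]
with respect to the original one. Let $|a|\le2\eta$. Since $\eta\sqrt N$ decays as a power of $N$, this density is $1+o(1)$ outside an event of probability at most $N^{-3}$ under either law. Apply this to the event that $B$ has a pole in $U$ with weight in $Y$. By Proposition \ref{good},
\[
\pi((U+a)\times Y)=(1+o(1))\,\pi(U\times Y)+O(N^{-\mu/4}),
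\]
uniformly in $Y$, whenever $U$ and $U+a$ lie in $I$.

Let $|U|=R/A$, and note that $|I|/|U|\to\infty$. Packing and covering $I$ by translates of $U$ inside $I$ gives
\[
\pi(U\times Y)=R\,\varpi_k(Y)+o(1).
\]
The blocks are identically distributed, so each ball of radius $k-j$ carries the fraction $n^{-j}$ of this measure. This proves (H4), and with it Theorem \ref{thmG}. \qed

\subsection{Proof of Theorem \ref{thmE}}

Apply Lemma \ref{pert} with $B=\Lambda=B_k$ at $z=iy$, where $y=N^{-\beta}$. Since $c<\beta<1$, the free kernel satisfies $|G_B^0|\le CJ$. Choose $s<1$ so close to one that $s(1-c+\gamma)>1$ and $1-s\gamma<s(1-\beta)$. The argument for the exceptional block in Proposition \ref{moments} then gives $\E|T|^s\le CN^{1-s\gamma}$. So $|T|=o(Ny)$ in probability, and
\[
w_{B_k}(iy)=iy-N^{-1}(\one,T\one)=iy(1+o(1)).
\]
Let $\mathfrak s$ be the spectral measure of $H_k-\lambda_k$ in the state $N^{-1/2}\one$. By \eqref{schur},
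\[
\int\frac{y^2}{t^2+y^2}\,d\mathfrak s(t)=-y\im\frac1{w_{B_k}(iy)}\longrightarrow1 .
\]
Hence $\mathfrak s([-y,y])\to1$.

On the other hand, $\|G_B^0\delta_x\|_2^2\le Ck\max(1,N^{2c-1})$. As in \eqref{trace},
\[
y\,|\im\tr G_{B_k}(iy)|\le Ck\,y^2\max(N,N^{2c})\longrightarrow0,
\]
because $\beta>\max(1/2,c)$. Thus $B_k$ has no pole in $[-y,y]$. By Cauchy interlacing, $H_k-\lambda_k$ has at most one eigenvalue there. That eigenvalue exists, and it carries all but $o(1)$ of the spectral measure of $N^{-1/2}\one$. \qed

\end{document}
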